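# Co-Sparse Factor Regression without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-sparse factor regression writes a coefficient matrix as a sum of sparse unit-rank layers. The existing guarantees for individual layers require distinct singular values and deteriorate as the gaps close. We replace this requirement by a strictly weaker one: each layer places more than half of its squared response loadings on responses not shared with layers of nearly equal strength. Any number of ties is allowed, and the constant one half cannot be lowered. We construct a sequential estimator whose non-asymptotic error bound contains no left-over signal, accumulated error or condition number. A selection step recovers the rank and the entire co-sparsity pattern in high dimensions, and gives asymptotically normal estimates even under exact ties. For fixed margins in the new condition, the error bound has the minimax order. So does the loading size required for selection, when the rank is at most logarithmic in the dimensions. The dependence on the margins cannot be improved.

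**Keywords:** identifiability; oracle property; reduced-rank regression; singular value decomposition; tied singular values

## 1 Introduction

Consider $n$ observations on $q$ responses and $p$ predictors that follow the model

$$Y=XC^*+E,\qquad C^*=\sum_{k=1}^r C_k^*,\qquad C_k^*=d_ku_kv_k^T. \tag{1}$$

Here $r=\operatorname{rank}(C^*)\ge1$ and $d_1\ge\dots\ge d_r>0$. The vectors $v_k$ are orthonormal, the factors $Xu_k$ are uncorrelated and standardized, and both $u_k$ and $v_k$ are sparse. Each layer $C_k^*$ links a few predictors to a few responses, so the layers themselves are the objects of interest.

Mishra, Dey and Chen (2017) introduced this model together with SeCURE, which fits penalized unit-rank regressions to successive residuals. Their Theorems 5.2–5.4 give oracle properties of a local minimizer for fixed $p$ and $q$. Their Theorem 5.5 bounds the error of each layer when $X$ has full column rank. That bound includes a non-vanishing multiple of $d_{k+1}$ and a multiple of all earlier errors. All four theorems rest on their condition A3, namely $d_1>\dots>d_r$.

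Later work reached high dimensions but kept the gap. Let $s_k$ and $t_k$ be the numbers of nonzero entries of $u_k$ and $v_k$. Chen et al. (2022) obtained the rate $\{s_kt_k\log(pq)/n\}^{1/2}$ for sequential extraction, multiplied by a product of $k$ inverse relative gaps. Their parallel method avoids the product but depends on an inverse gap and on $d_1/d_k$. The guarantees of Zheng et al. (2019) and Uematsu et al. (2019) also assume separation, and the inference of Zheng et al. (2023) builds on the latter estimator. Ma et al. (2020) obtained near-minimax rates for the sum $C^*$, rather than for its layers.

When singular values tie, the decomposition is determined only up to a rotation. Factor analysis has long used sparsity to fix rotations. Recent theory covers varimax with random leptokurtic factors (Rohe and Zeng, 2023; Bing, He, Jin and Zhang, 2023), $\ell_1$ rotation (Freyaldenhoven, 2020), and bias-free rotation with oracle inference (Cui et al., 2026). Closest to our condition is identification through pure variables (Anderson and Rubin, 1956), which Bing, Bunea and Wegkamp (2023) detect as parallel rows of a loading matrix. We borrow that idea, but require purity only among layers that the spectrum cannot separate.

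Our results are as follows.

- **(I)** A3 can be replaced by a majority condition, whose threshold is sharp.
- **(II)** With $s$ active predictors and $t$ active responses, every layer is estimated at the rate $[\{s\log(ep/s)+t\log(eq/t)\}/n]^{1/2}$, whatever the rank, the multiplicities and the ratio $d_1/d_r$.
- **(III)** The rank and all supports are recovered in finite samples. Beyond a lower bound on $d_r$, it suffices that the nonzero entries of $d_ku_k$ and $d_kv_k$ exceed a multiple of $[\{r+\log(pq)\}/n]^{1/2}$.

These guarantees concern a new estimator, since SeCURE can fail under ties even without noise.

Section 2 states the condition, Section 3 describes the estimator, and Section 4 treats its stability and computation. The statistical theory is in Section 5, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Co-Sparse Factor Regression with Tied Layers

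Write $U=[u_1,\dots,u_r]$, $V=[v_1,\dots,v_r]$, $D=\operatorname{diag}(d_k)$, $\bar X=X/\sqrt n$ and $Z=Y/\sqrt n$. Let $\mathcal A_k$ and $\mathcal B_k$ be the supports of $u_k$ and $v_k$. Their unions $\mathcal A$ and $\mathcal B$ index the nonzero rows and columns of $C^*$. We assume that $C^*$ belongs to the set $\mathcal C$ of matrices with at most $s\le p$ nonzero rows and at most $t\le q$ nonzero columns.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For an index set $T$, $I_T$ is the coordinate projector and $y_T=I_Ty$. The projector onto the span of the columns of $X$ indexed by $S$ is $P_S$.

Fix $\eta,\gamma\in(0,1/2]$. Call two layers $k\ne l$ *rivals* if $|d_k-d_l|<\eta\max(d_k,d_l)$. The *private responses* of layer $k$ are

$$W_k=\{j\in\mathcal B_k:\ v_{jl}=0\text{ for every rival }l\text{ of }k\}.$$

**A3′.** For every $k$, $\ \sum_{j\in W_k}v_{jk}^2\ge 1/2+\gamma$.

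A layer without rivals satisfies A3′ automatically. Hence A3 implies A3′, with $\gamma=1/2$ and any $\eta$ not exceeding the smallest relative gap.

The converse fails. If the $v_k$ have disjoint supports, as in the simulations of Mishra et al. (2017), then A3′ holds with $\eta=\gamma=1/2$ for arbitrary singular values. In general, rivals may share all their predictors and most of their responses, and layers that are not rivals may overlap freely.

## 3 Co-Sparsity Recovery via Certified Extraction

### 3.1 Penalized Unit-Rank Estimation under Ties

The version of SeCURE in Theorem 5.5 of Mishra et al. (2017) begins by minimizing

$$\tfrac12\|Y-XC\|_F^2+\lambda_1\|C\|_1+\lambda_2\|C\|_F^2\quad\text{subject to }\operatorname{rank}(C)\le1. \tag{2}$$

**Proposition 3.1.** *There is a model with $X^TX=nI$, $E=0$, $r=2$ and $d_1=d_2=1$, in which $v_1$ and $v_2$ have disjoint supports and the following holds. For all $\lambda_1>0$ and $\lambda_2\ge0$, every solution of (2) is at Frobenius distance at least $\sqrt3/2$ from both layers.*

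### 3.2 Sequential Extraction

We start from a pilot estimate $\tilde M=\bar X\tilde C$. Our default choice is

$$\tilde C\in\arg\min_{C\in\mathcal C}\|Z-\bar XC\|_\circ,\qquad \|G\|_\circ=\max_{|S|\le2s,\ |T|\le2t}\|P_SGI_T\|. \tag{3}$$

When $s=p$ and $t=q$, least squares solves (3).

Let $\epsilon>0$ be a tolerance. For a scale $x>0$, put

$$h=\frac{\eta x}{10},\qquad \delta=\frac{15\epsilon}{\eta x},\qquad \mathcal I_j=[x-jh,\ x+jh],\quad j=1,\dots,5.$$

Let $\tilde\Pi_j$ project onto the span of the right singular vectors of $\tilde M$ with singular values in $\mathcal I_j$. A unit vector $v$ in the range of $\tilde\Pi_2$ is *certified at scale $x$* if some diagonal matrix $\Omega$ with entries in $[0,1]$ satisfies

$$\|\Omega v\|^2\ge\tfrac12,\qquad \|\Omega(\tilde\Pi_4-vv^T)\|\le2\delta. \tag{4}$$

Thus $v$ has half of its mass on responses where all other directions of similar strength nearly vanish. The argument will use the fact that two majorities must overlap, as in high-breakdown regression (Rousseeuw, 1984). The nested intervals spare us from assuming that the singular values form separated clusters.

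**Algorithm 1 (extraction).**

1. Start with an empty list, and visit each singular value $x\ge300\epsilon/(\eta\gamma)$ of $\tilde M$.
2. While some $v$ certified at scale $x$ has $|v^Tv'|\le1/2$ for every listed $v'$, append $v$ and record its scale.
3. Return the list $\hat v_1,\dots,\hat v_{\hat r}$ and the layers $\hat C_k=\tilde C\hat v_k\hat v_k^T$.

Earlier estimates serve only to exclude duplicates, so their errors do not propagate. Bing, He, Jin and Zhang (2023) avoid accumulation in varimax in a similar spirit.

### 3.3 Selection of the Co-Sparsity Pattern

Let $\mu>0$ be a tuning parameter, and let $b$ be the design constant in condition B1 of Section 5.

**Algorithm 2 (selection).**

1. Over $C\in\mathcal C$ of rank at most $\hat r$, let $\check C$ minimize
$$\|Z-\bar XC\|_F^2+\mu^2\,(\text{number of nonzero rows and columns of }C). \tag{5}$$
2. For each $\hat v_k$, with recorded scale $x$, let $\mathcal V$ be the span of the right singular vectors of $\bar X\check C$ with singular values in $\mathcal I_4$. Call a set $T$ *admissible* if $\|g_T\|^2\le\|g\|^2/2$ for all $g\in\mathcal V$ orthogonal to $\hat v_k$. Let $(\hat y,\hat{\mathcal B}_k)$ minimize
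$$x^2\|y_{T^c}\|^2+\mu^2|T| \tag{6}$$
over $y\in\mathcal V$ with $\hat v_k^Ty=1$ and over admissible $T$.
3. Set $\hat{\mathcal A}_k=\{i:\sqrt b\,|(\check C\hat y)_i|>\mu\}$ and
$$\hat C_k^\dagger=(\check C\hat y)_{\hat{\mathcal A}_k}\,\hat y_{\hat{\mathcal B}_k}^T\big/\|\hat y_{\hat{\mathcal B}_k}\|^2.$$
Return zero if this is undefined.

Criterion (5) is a two-way variant of the joint rank and row selection of Bunea et al. (2012). Criterion (6) treats the nonzero loadings as outliers in a regression, as in She and Owen (2011). It uses the zeros of a layer to fix its rotation against its rivals.

## 4 Computation

### 4.1 Stability of the Extraction

The first result is deterministic, so it applies to any pilot and any error distribution.

**Theorem 4.1.** *Let $M=\sum_{k=1}^rd_kf_kv_k^T$ be a singular value decomposition satisfying A3′, and suppose $\|\tilde M-M\|\le\epsilon$. The outputs of Algorithm 1 can be matched to distinct layers so that an output $\hat v$ matched to layer $k$ satisfies*

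$$\|\tilde M\hat v\hat v^T-d_kf_kv_k^T\|_F\le\frac{150\,\epsilon}{\eta\sqrt\gamma}.$$

*Every layer with $d_k\ge301\epsilon/(\eta\gamma)$ is matched.*

Taking $\tilde M=M$ and letting $\epsilon\to0$ shows that a matrix has at most one collection of layers satisfying A3′.

### 4.2 A Polynomial-Time Version

The *fast version* of Algorithm 1 examines only the normalized nonzero columns of $\tilde\Pi_2$, and uses the Frobenius norm in (4). With $\omega_i=\Omega_{ii}^2$, the test becomes

$$\sum_i\omega_iv_i^2\ge\tfrac12,\qquad\sum_i\omega_i\{(\tilde\Pi_4)_{ii}-v_i^2\}\le4\delta^2,\qquad0\le\omega_i\le1.$$

This is a fractional knapsack problem and is solved by sorting.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose $\|\tilde M-M\|_F\le\epsilon/2$. Then the same conclusions hold for the fast version.*

The list is obtained from one singular value decomposition and $O\{rq^2(r+\log q)\}$ further operations. Any tractable pilot with a prediction bound, such as the lasso or the estimator of Ma et al. (2020), therefore yields tractable estimates of the layers.

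## 5 Theoretical Properties

Fix $z\ge1$ and write $\tau=\sigma/\sqrt n$. We use the following conditions.

**B1.** For some $b>0$, $\|\bar Xu\|^2\ge b\|u\|^2$ whenever $u$ has at most $2s$ nonzero entries.

**B2.** The rows of $E$ are independent $N(0,\Sigma)$ vectors with $\|\Sigma\|\le\sigma^2$.

**B3.** $d_1\|U^T\bar X^T\bar XU-I\|\le\tau\sqrt{r+z}$.

Condition B1 allows $p\gg n$, and B2 allows correlated responses. Condition B3 covers both normalizations of Mishra et al. (2017). Its left side is zero in their finite-sample model and $O_p(n^{-1/2})$ in their asymptotic model.

Throughout this section we use the pilot (3) and set

$$\Lambda=s\log(ep/s)+t\log(eq/t)+z,\qquad\epsilon=10\tau\sqrt\Lambda.$$

### 5.1 A Non-Asymptotic Error Bound

**Theorem 5.1.** *Assume A3′ and B1–B3. There is an absolute constant $K$ such that the following holds with probability at least $1-e^{-z}$. We have $\hat r\le r$. After the outputs of Algorithm 1 are relabeled and padded with zero matrices,*

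$$\|\hat C_k-C_k^*\|_F\le\frac{K\sigma}{\eta\sqrt\gamma}\sqrt{\frac{s\log(ep/s)+t\log(eq/t)+z}{nb}} \tag{7}$$

*for every $k$ with $d_k\ge301\epsilon/(\eta\gamma)$. All remaining layers satisfy (7) with $\gamma$ in place of $\sqrt\gamma$.*

Even for distinct singular values, (7) removes both the left-over signal and the accumulation in Theorem 5.5 of Mishra et al. (2017). Compared with Chen et al. (2022), the two sparsities enter additively, and there is no product of gaps or ratio $d_1/d_k$. Their bound uses the sparsity of the individual layer, whereas (7) uses the totals $s$ and $t$. The next theorem gives a layer-specific rate.

### 5.2 Oracle Properties

Define

$$L=\log(epq)+z,\qquad\nu=\tau\sqrt{r+L},\qquad\beta=\min_k\ \min_{i\in\mathcal A_k,\ j\in\mathcal B_k}\ \min\{\sqrt b\,d_k|u_{ik}|,\ d_k|v_{jk}|\}.$$

**Theorem 5.2.** *(Rank and Selection Consistency.) There are absolute constants $K_0$ and $K$ with the following property. Assume A3′ and B1–B3, take $\mu=K_0\tau\sqrt{\hat r+L}/\eta$, and suppose*

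$$d_r\ge\frac{K\tau(\sqrt\Lambda+s+t)}{\eta\gamma},\qquad\beta\ge\frac{K\nu}{\eta\sqrt\gamma}. \tag{8}$$

*Then, with probability at least $1-e^{-z}$, we have $\hat r=r$ and, after relabeling, every $k$ satisfies*

$$\hat{\mathcal A}_k=\mathcal A_k,\qquad\hat{\mathcal B}_k=\mathcal B_k,\qquad\|\hat C_k^\dagger-C_k^*\|_F\le\frac{K\sigma}{\sqrt{nb}}\left(\sqrt{s_k+t_k}+\frac{\sqrt{r+L}}{\eta}\right). \tag{9}$$

The first term in (9) is the parametric rate for a unit-rank matrix with known support. It carries no logarithm, and $\gamma$ no longer appears in the error.

**Corollary 5.3.** *(Asymptotic Normality.) Let $n\to\infty$ with $\log(pq)=o(n)$, $z\to\infty$ and $z=o(n)$. Keep $s,t,b,\sigma,\eta,\gamma$, the block $\Sigma_{\mathcal{BB}}$ and the nonzero parts of $(U,D,V)$ fixed. Assume the following.*

*(a) A3′ holds, with $\eta$ so small that only tied layers are rivals.*

*(b) B2 holds, $X$ is independent of $E$, and B1 holds with probability tending to one.*

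*(c) The $\mathcal A\times\mathcal A$ block $\hat\Gamma$ of $X^TX/n$ is such that $\sqrt n(\hat\Gamma-\Gamma)$ has a centered, possibly degenerate, normal limit. Here $\Gamma$ is positive definite, and the nonzero rows $U_{\mathcal A}$ of $U$ satisfy $U_{\mathcal A}^T\Gamma U_{\mathcal A}=I$.*

*Then the rank and all supports are recovered with probability tending to one. Moreover, the matrices $\sqrt n(\hat C_k^\dagger-C_k^*)$, $k=1,\dots,r$, are jointly asymptotically normal with mean zero.*

### 5.3 Lower Bounds

Measure the error of an estimator by $\min_\pi\max_k\|\hat C_{\pi(k)}-C_k^*\|_F$, where $\pi$ ranges over permutations.

**Theorem 5.4.** *Let $X^TX=nI$, $b=1$, $\Sigma=\sigma^2I$, $s\ge4$ and $t\ge6$. Let $0<\eta\le1/2$, $0\le\gamma\le1/4$ and $d>0$. There are two rank-four models satisfying A3′, with singular values in $[d/4,d]$, for which the following holds with an absolute constant $c>0$.*

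*(i) Suppose $16\eta\gamma d\le\tau$. Then every estimator has error at least $d/3$, with probability at least $1/4$, under one of the models. If $\gamma=0$, the two models have the same $C^*$.*

*(ii) Suppose $16\eta\gamma d>\tau$. Then every estimator has error at least $c\tau/(\eta\sqrt\gamma)$, with probability at least $1/4$, under one of the models. Both models have $\beta\ge c\tau/(\eta\sqrt\gamma)$, yet every selector misses the co-sparsity pattern with probability at least $1/4$ under one of them.*

Thus identifiability can fail when the private mass is exactly one half. The factor $1/(\eta\gamma)$ in the conditions on $d_k$ cannot be improved. Neither can the factor $1/(\eta\sqrt\gamma)$ in (7) and in the condition on $\beta$.

The dependence on the dimensions follows from known results. For orthogonal designs and $s,t\ge2$, the unit-rank models contain sparse normal means problems on both sides: fix one singular vector at a coordinate vector, and give the other one large known entry. Estimating an $m$-sparse mean in dimension $p$ at noise level $\tau$ costs an error of order $\tau\sqrt{m\log(ep/m)}$ (Raskutti et al., 2011). Locating one nonzero entry requires a size of order $\tau\sqrt{\log p}$ (Wainwright, 2009). Hence, for fixed $\eta,\gamma,b$ and $z$, the rate in (7) is minimax. The condition on $\beta$ has the optimal order when $r=O\{\log(pq)\}$.

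## 6 Discussion

The layers of a co-sparse factor model can be estimated and selected without distinct singular values. The spectrum separates layers of different strength, and a majority of private loadings separates the rest.

Several questions remain open. The pilot (3), the full search in Algorithm 1 and Algorithm 2 are not known to be tractable; we claim polynomial time only in Theorem 4.2. The procedures need valid bounds on $\sigma,s,t,b,\eta$ and $\gamma$. Our lower bounds treat the dimensions and the margins separately, so they do not show that the product in (7) is necessary. We also do not know whether the terms $s+t$ and $r$ in (8) can be removed. Finally, A3′ is sharp in its constant but is only a sufficient condition for identification. A version that also uses private predictors would be useful.

## Supplementary Material

### S.1 Proof of Proposition 3.1

Let $a_1=(1,0,0)^T$, $a_2=(0,1,1)^T/\sqrt2$ and $u_{1,2}=(a_1\pm a_2)/\sqrt2$. Let $v_1=(1,1,1,0,0,0)^T/\sqrt3$ and $v_2=(0,0,0,1,1,1)^T/\sqrt3$. With $c_{1,2}=(v_1\pm v_2)/\sqrt2$, we have $C^*=a_1c_1^T+a_2c_2^T$.

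Put $\lambda=\lambda_1/n$. A nonzero solution of (2) is a multiple of $uv^T$, where the unit vectors $u,v$ give a positive maximum of $u^TC^*v-\lambda\|u\|_1\|v\|_1$.

Let $\pi_i=|a_i^Tu||c_i^Tv|$, so that $\pi_1+\pi_2\le1$. We have $\|u\|_1\ge|a_1^Tu|+\sqrt2|a_2^Tu|$ and $\|v\|_1\ge\sqrt6\max_i|c_i^Tv|$. Hence the objective is at most

$$(1-\sqrt6\lambda)\pi_1+(1-\sqrt{12}\lambda)\pi_2,$$

with equality at $(a_1,c_1)$. Every solution is therefore a multiple of $a_1c_1^T$, possibly zero. Since $\langle C_k^*,a_1c_1^T\rangle=1/2$ for both $k$, the claim follows. ∎

### S.2 Proofs of Theorems 4.1 and 4.2

**Preliminaries.** Fix a scale $x\ge300\epsilon/(\eta\gamma)$, so that $\delta\le\gamma/20$ and $\epsilon\le h$. Define $\Pi_j$ from $M$ as $\tilde\Pi_j$ was defined from $\tilde M$.

We use the $\sin\Theta$ theorem of Davis and Kahan (1970). Let $\mathcal P$ be the spectral projector of a symmetric matrix $H$ for an interval. Let $\mathcal P'$ be that of a symmetric matrix $H'$ for the same interval enlarged by $h$ on each side. Then $\|(I-\mathcal P')\mathcal P\|\le\|(H'-H)\mathcal P\|/h$, in both the spectral and the Frobenius norm.

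Apply this to the dilations of $M$ and $\tilde M$. The dilation $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ has the eigenvector $(f_k,v_k)/\sqrt2$ for the eigenvalue $d_k$. Since $\sqrt2\epsilon/h\le\delta$, we obtain

$$\|(I-\tilde\Pi_{j+1})\Pi_j\|\le\delta,\qquad\|(I-\Pi_{j+1})\tilde\Pi_j\|\le\delta,\qquad j\le4. \tag{10}$$

The same holds for the left singular projectors. Under the hypothesis of Theorem 4.2, (10) holds in Frobenius norm with $\delta/2$ in place of $\delta$.

Any two layers with singular values in $\mathcal I_5$ are rivals. Their private sets are therefore disjoint, and

$$I_{W_k}\Pi_5=I_{W_k}v_kv_k^T\qquad\text{whenever }d_k\in\mathcal I_5. \tag{11}$$

For unit vectors, write $\sin(v,v')=\|vv^T-v'v'^T\|$. The nonzero eigenvalues of this difference are $\pm\sin(v,v')$. Hence, for $\Omega$ as in (4),

$$\big|\,\|\Omega v\|^2-\|\Omega v'\|^2\big|\le\sin(v,v'). \tag{12}$$

**Step 1: every certified vector is close to a layer.** Let $(v,\Omega)$ satisfy (4), and write

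$$v^\circ=\Pi_3v/\|\Pi_3v\|=\sum_{l:\,d_l\in\mathcal I_3}\alpha_lv_l.$$

By (10), $\sin(v,v^\circ)\le\delta$. Put $m_l=\|(\Omega v_l)_{W_l}\|^2$. By (11) and A3′, the squared norm of $v^\circ$ outside the union of these $W_l$ is at most $1/2-\gamma$. Thus (12) gives

$$\tfrac12-\delta\le\|\Omega v^\circ\|^2\le\sum_l\alpha_l^2m_l+\tfrac12-\gamma.$$

Consequently some $k$ with $d_k\in\mathcal I_3$ has $m_k\ge\gamma/2$.

If $v^\circ\ne\pm v_k$, let $y$ be the unit vector along $v_k-(v_k^Tv^\circ)v^\circ$. Then $\Pi_3y=y$, $y\perp v$ and $y^Tv_k=\sin(v^\circ,v_k)$. By (11), (10) and (4),

$$\sqrt{m_k}\,\sin(v^\circ,v_k)\le\|\Omega y\|\le\|(I-\tilde\Pi_4)y\|+\|\Omega(\tilde\Pi_4-vv^T)y\|\le3\delta.$$

In either case,

$$d_k\in\mathcal I_3,\qquad\sin(v,v_k)\le\delta+3\delta\sqrt{2/\gamma}\le5\delta/\sqrt\gamma\le\sqrt\gamma/4. \tag{13}$$

**Step 2: the error of a certified vector.** Let $\tilde\Pi_4^L$ be the left counterpart of $\tilde\Pi_4$, so that $\tilde M\tilde\Pi_4=\tilde\Pi_4^L\tilde M$. Then

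$$\tilde Mvv^T-d_kf_kv_k^T=\tilde M\tilde\Pi_4(vv^T-v_kv_k^T)+\{\tilde\Pi_4^L(\tilde M-M)v_k-d_k(I-\tilde\Pi_4^L)f_k\}v_k^T.$$

Its Frobenius norm is at most $1.2x\cdot5\sqrt2\,\delta/\sqrt\gamma+\epsilon+1.15x\delta$. Since $x\delta=15\epsilon/\eta$, this is at most $150\epsilon/(\eta\sqrt\gamma)$.

**Step 3: every layer with $d_k\in\mathcal I_1$ has a certified vector.** Take $\Omega=I_{W_k}$ and a unit vector $v$ in the range of $\tilde\Pi_2$. By (11) and (12), in either norm,

$$\|\Omega v\|^2\ge\tfrac12+\gamma-\sin(v,v_k),\qquad\|\Omega(\tilde\Pi_4-vv^T)\|\le\|(I-\Pi_5)\tilde\Pi_4\|+\sin(v,v_k). \tag{14}$$

For Theorem 4.1, choose $v$ along $\tilde\Pi_2v_k$. Then $\sin(v,v_k)\le\delta$, and (14) implies (4).

For Theorem 4.2, let $e_j$ be the $j$th coordinate vector. For $j\in W_k$, (11) gives

$$\tilde\Pi_2e_j=v_{jk}\tilde\Pi_2v_k+\tilde\Pi_2(I-\Pi_5)e_j.$$

The squared norms of the last terms sum to at most $\delta^2/4$, while $\sum_{j\in W_k}v_{jk}^2\ge1/2$. Hence some $j\in W_k$ satisfies

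$$\|\tilde\Pi_2e_j/v_{jk}-v_k\|\le\delta/2+\delta/\sqrt2\le3\delta/2.$$

By (14), the corresponding normalized column passes the fast test.

**Step 4: matching.** By (13), each certified vector is within $11^\circ$ of exactly one of the lines spanned by $v_1,\dots,v_r$. Match it to that layer. Two certified vectors have absolute inner product above $1/2$ exactly when they are matched to the same layer. The outputs therefore belong to distinct layers.

If $d_k\ge301\epsilon/(\eta\gamma)$, Weyl's inequality shows that the $k$th singular value of $\tilde M$ is visited, and that $d_k\in\mathcal I_1$ at this scale. By Step 3, the loop cannot end until layer $k$ is represented. ∎

### S.3 Proof of Theorem 5.1

We use two standard Gaussian bounds (Davidson and Szarek, 2001), each valid with probability at least $1-e^{-\ell}$.

- Under B2, fixed projectors $P_1,P_2$ of ranks $m_1,m_2$ satisfy $\|P_1EP_2\|/\sqrt n\le\tau(\sqrt{m_1}+\sqrt{m_2}+\sqrt{2\ell})$.
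- A centered Gaussian vector in an $m$-dimensional space, with covariance at most $\tau^2I$, has norm at most $\tau(\sqrt m+\sqrt{2\ell})$.

By B1, $\bar XU$ has rank $r$. Write its polar decomposition as $\bar XU=FG$, with $F=[f_1,\dots,f_r]$ orthonormal and $G$ positive definite. Put $M=FDV^T$, which belongs to $\bar X\mathcal C$. Then

$$Z=M+N,\qquad N=E/\sqrt n+N',\qquad N'=F(G-I)DV^T.$$

Since $\|G-I\|\le\|G^2-I\|$, condition B3 gives

$$\|d_k\bar Xu_k-d_kf_k\|=\|N'v_k\|\le\|N'\|\le\tau\sqrt{r+z}\le\tau\sqrt\Lambda. \tag{15}$$

In the definition of $\|\cdot\|_\circ$, it suffices to consider at most $(ep/s)^{2s}(eq/t)^{2t}$ pairs $(S,T)$. A union bound with $\ell=2\Lambda$ gives $\|E\|_\circ/\sqrt n\le4\tau\sqrt\Lambda$, except with probability $e^{-2z}\le e^{-z}/2$. On this event $\|N\|_\circ\le\epsilon/2$, and (3) yields

$$\|\tilde M-M\|=\|\tilde M-M\|_\circ\le2\|N\|_\circ\le\epsilon.$$

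Apply Theorem 4.1. Each $\hat C_k-C_k^*$ has at most $2s$ nonzero rows, so B1 and (15) give (7) for the matched layers. An unmatched layer has $d_k<301\epsilon/(\eta\gamma)$ and $\sqrt b\,\|C_k^*\|_F\le d_k+\epsilon$. This proves the last assertion. ∎

### S.4 Proof of Theorem 5.2

The constants implied by $\lesssim$ and $O(\cdot)$ are absolute and do not depend on $K_0$ or $K$. For vectors, $O(\cdot)$ refers to the Euclidean norm. We choose $K_0$ large, and then $K$ large relative to $K_0$.

Work on the event of S.3. By (8), all layers are matched. Thus $\hat r=r$ and $\mu=K_0\nu/\eta$, and each $\hat v_k$ satisfies (13) at its recorded scale. Choose signs so that $\hat v_k^Tv_k>0$.

Put $\epsilon_0=\tau\sqrt{s+t+L}\ge\nu$. Since $s+t\le\Lambda$ and $L\le\Lambda$, (8) implies

$$\epsilon_0/d_r\lesssim\eta\gamma/K,\qquad\epsilon_0^2/d_r\lesssim\eta\gamma\nu/K. \tag{16}$$

Let $N_0=P_{\mathcal A}NI_{\mathcal B}$ and $Z_0=P_{\mathcal A}ZI_{\mathcal B}=M+N_0$. Let $M^o=\bar XC^o$ be the best rank-$r$ approximation to $Z_0$, with $C^o$ supported on $\mathcal A\times\mathcal B$. Write $\Pi_L$ and $\Pi_R$ for the projectors onto its column and row spaces. We have $\|M^o-M\|\le2\|N_0\|\le\epsilon$. The $r$th singular value of $M^o$ is at least $d_r/2$, and the discarded singular values of $Z_0$ are at most $\epsilon/2$.

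**Step 1: noise bounds.** With $+$ denoting the Moore–Penrose inverse, define

$$\xi_k=(I-VV^T)N_0^Tf_k/d_k,\qquad\phi_k=(I-FF^T)N_0v_k/d_k,\qquad\psi_k=\sqrt b\,(\bar XI_{\mathcal A})^+\phi_k.$$

The term $N'$ does not contribute to these vectors. Each is centered Gaussian with covariance at most $(\tau/d_k)^2I$. Outside a further event of probability $e^{-z}/2$, the following hold for all $j$ and $k$.

- **(a)** $\|N_0\|+\|P_{\mathcal A}Ne_j\|\lesssim\epsilon_0$ and $\|F^TNV\|+\|F^TNe_j\|\lesssim\nu$.
- **(b)** $d_k(\|\xi_k\|_\infty+\|\psi_k\|_\infty)\lesssim\nu$ and $d_k(\|(\xi_k)_{\mathcal B_k}\|+\|(\psi_k)_{\mathcal A_k}\|)\lesssim\tau\sqrt{s_k+t_k}+\nu$.
- **(c)** For every $Q\subseteq\mathcal B_k^c$, the projection of $d_k\xi_k$ onto the column space of $I_QV$ has norm $O(\nu\sqrt{1+m})$, where $m=|\mathcal B_k^c\setminus Q|$.
- **(d)** For every $S$, $\|(P_{\mathcal A\cup S}-P_{\mathcal A})N\Pi_R\|_F\lesssim\nu\sqrt m$, where $m=|S\setminus\mathcal A|$.

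For (d), condition on $P_{\mathcal A}E$. This fixes $\Pi_R$ and is independent of $(I-P_{\mathcal A})E$, and the resulting Gaussian vector has dimension at most $rm$. All four statements now follow from (15) and the bounds in S.3 with $\ell=4(m+1)L$, taking $m=0$ in (a) and (b). The union bound applies because there are at most $10(pq)^{m+1}$ events for each $m$.

**Step 2: an approximate singular pair.** Fix $k$ and its recorded scale $x$. Then $0.85x\le d_k\le1.15x$. Put $\lambda=\nu/(\eta x)$. Direct multiplication gives

$$\begin{aligned}Z_0(v_k+\xi_k)-d_k(f_k+\phi_k)&=FF^TN_0v_k+N_0\xi_k,\\ Z_0^T(f_k+\phi_k)-d_k(v_k+\xi_k)&=VV^TN_0^Tf_k+N_0^T\phi_k.\end{aligned}$$

Both right sides are $O(\nu)$ by (a) and (16). Hence $w=(f_k+\phi_k,\,v_k+\xi_k)$ satisfies $(H_0-d_kI)w=O(\nu)$, where $H_0$ is the dilation of $Z_0$.

Let $w^0=(f^0,y^0)$ be the projection of $w$ onto the spectral subspace of $H_0$ for $\mathcal I_4$. Since $d_k\in\mathcal I_3$, we have $w^0=w+O(\nu/h)$ and $H_0w^0=d_kw^0+O(\nu)$. The singular triples of $Z_0$ and $M^o$ in $\mathcal I_4$ coincide. Using B1 and (15) for the last relation, we obtain

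$$\begin{aligned}y^0&=v_k+\xi_k+O(\lambda),\\ (M^o)^Tf^0&=d_k(v_k+\xi_k)+O(\nu/\eta),\\ \sqrt b\,C^oy^0&=\sqrt b\,d_ku_k+d_k\psi_k+O(\nu/\eta).\end{aligned} \tag{17}$$

By (16), $\|y^0-v_k\|+\|f^0-f_k\|\lesssim1/K$. Letting $k$ vary and using (b) and (8), we conclude that

$$\sqrt b\,\|e_i^TC^o\|\ge\beta/3\quad(i\in\mathcal A),\qquad\|M^oe_j\|\ge\beta/3\quad(j\in\mathcal B). \tag{18}$$

**Step 3: $\check C=C^o$.** Let $C$ be feasible for (5), with nonzero rows $S$ and nonzero columns $T$. Put $\Delta=\bar XC-M^o$, $R=Z-M^o$, and

$$n_+=|S\setminus\mathcal A|+|T\setminus\mathcal B|,\qquad n_-=|\mathcal A\setminus S|+|\mathcal B\setminus T|.$$

Decompose $\Delta=\Delta\Pi_R+\Pi_L\Delta(I-\Pi_R)+\Delta_3$, where $\Delta_3=(I-\Pi_L)\Delta(I-\Pi_R)$.

The definition of $M^o$ gives $R\Pi_R=(I-P_{\mathcal A})N\Pi_R$ and $\Pi_LR=\Pi_LNI_{\mathcal B^c}$. Also $\Pi_L=Z_0(M^o)^+$, so $\|(I-FF^T)\Pi_L\|\lesssim\epsilon_0/d_r$. By (a) and (16),

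$$\|\Pi_LNe_j\|\lesssim\nu+\epsilon_0^2/d_r\lesssim\nu.$$

Together with (d), this shows that the first two parts of $\Delta$ contribute $O(\nu\sqrt{n_+}\,\|\Delta\|_F)$ to $\langle R,\Delta\rangle$.

For the third part, let $\Pi'$ be a rank-$r$ projector whose range contains the row space of $C$. Then $\Delta_3=(I-\Pi_L)\Delta\Pi'(I-\Pi_R)$, and

$$\|\Pi'(I-\Pi_R)\|_F=\|\Pi_R(I-\Pi')\|_F\le2\|M^o(I-\Pi')\|_F/d_r\le2\|\Delta\|_F/d_r.$$

The nuclear norm of $\Delta_3$ is therefore at most $2\|\Delta\|_F^2/d_r$. Moreover, $\Delta_3=P_{\mathcal A\cup S}\Delta_3I_{\mathcal B\cup T}$ and $\|R\|_\circ\le3\epsilon/2$. Hence $|\langle R,\Delta_3\rangle|\le\|\Delta\|_F^2/8$. It follows that

$$\|Z-\bar XC\|_F^2-\|R\|_F^2=\|\Delta\|_F^2-2\langle R,\Delta\rangle\ge\tfrac12\|\Delta\|_F^2-O(\nu^2)n_+.$$

By B1 and (18), $\|\Delta\|_F^2\ge n_-\beta^2/18$. So (5) at $C$ exceeds its value at $C^o$ by at least

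$$\tfrac14\|\Delta\|_F^2+\{\mu^2-O(\nu^2)\}n_++(\beta^2/72-\mu^2)n_-.$$

This is positive unless $C=C^o$.

**Step 4: admissible sets.** Fix $k$ again. Let $g\in\mathcal V$ be a unit vector orthogonal to $\hat v_k$. By (13), $|g^Tv_k|\le\sqrt\gamma/4$. By (10) applied to $M^o$, $\|(I-\Pi_5)g\|\le\delta$.

The vector $g'=(\Pi_5-v_kv_k^T)g$ is a combination of mutual rivals of layer $k$, whose private sets lie in $\mathcal B_k^c$. Hence

$$\|g_{\mathcal B_k^c}\|^2\ge\|g'_{\mathcal B_k^c}\|^2-2\delta\ge(\tfrac12+\gamma)(1-\gamma/16-\delta^2)-2\delta\ge\frac{1+\gamma}2. \tag{19}$$

Thus $\mathcal B_k$ is admissible. Furthermore, for any admissible $T$, the set $Q=\mathcal B_k^c\setminus T$ satisfies

$$\|g_Q\|^2\ge\|g_{\mathcal B_k^c}\|^2-\|g_T\|^2\ge\tfrac\gamma2\|g\|^2\qquad\text{for all }g\in\mathcal V\text{ with }g\perp\hat v_k. \tag{20}$$

**Step 5: $\hat{\mathcal B}_k=\mathcal B_k$.** Let $\bar y=cy^0$, where $c=1/(\hat v_k^Ty^0)\in[1/2,2]$. The pair $(\bar y,\mathcal B_k)$ is feasible for (6). By (17), (b) and (8),

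$$|\bar y_j|\lesssim\lambda\quad(j\notin\mathcal B_k),\qquad|\bar y_j|\ge\beta/(3x)\quad(j\in\mathcal B_k).$$

For any feasible $(y,T)$, put $g=y-\bar y$, $Q=\mathcal B_k^c\setminus T$, $m_+=|T\setminus\mathcal B_k|$ and $m_-=|\mathcal B_k\setminus T|$. We claim that

$$|\langle g_Q,\bar y\rangle|\lesssim\lambda\sqrt{1+m_+}\,\|g_Q\|. \tag{21}$$

By (17), it suffices to bound $\langle g_Q,\xi_k\rangle$. Write $g=g_1+g_2$ with $g_1=VV^Tg$. Since $g\in\mathcal V$, we have $g=Z_0^Tf$ for some $f$ with $\|f\|\le\|g\|/(0.8x)$. Thus $g_2=(I-VV^T)N_0^Tf$, and (20) gives

$$\|g_2\|\lesssim\epsilon_0\|g_Q\|/(x\sqrt\gamma).$$

By (16), it follows that $\|g_2\|\|\xi_k\|\lesssim\lambda\|g_Q\|$ and $\|(g_1)_Q\|\le2\|g_Q\|$. The vector $(g_1)_Q$ lies in the column space of $I_QV$, so (c) completes the proof of (21).

Now expand the loss and apply (21) and (20):

$$\begin{aligned}\|y_{T^c}\|^2-\|\bar y_{\mathcal B_k^c}\|^2&=\|g_Q\|^2+2\langle g_Q,\bar y\rangle+\|y_{\mathcal B_k\setminus T}\|^2-\|\bar y_{T\setminus\mathcal B_k}\|^2\\&\ge\tfrac12\|g_Q\|^2+\|y_{\mathcal B_k\setminus T}\|^2-O(\lambda^2)(1+m_+)\\&\ge\tfrac\gamma8\|\bar y_{\mathcal B_k\setminus T}\|^2-O(\lambda^2)(1+m_+).\end{aligned} \tag{22}$$

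The last line uses $\|\bar y_{\mathcal B_k\setminus T}\|^2\le2\|y_{\mathcal B_k\setminus T}\|^2+2\|g\|^2$. Therefore (6) at $(y,T)$ exceeds its value at $(\bar y,\mathcal B_k)$ by at least

$$(\gamma\beta^2/72-\mu^2)m_-+\mu^2m_+-O(\nu^2/\eta^2)(1+m_+).$$

This is positive whenever $T\ne\mathcal B_k$, so $\hat{\mathcal B}_k=\mathcal B_k$. For $T=\mathcal B_k$, the second line of (22) and (19) give $\|\hat y-\bar y\|\lesssim\lambda$.

**Step 6: predictors and error.** We have

$$\sqrt b\,\|C^o(\hat y-\bar y)\|\le\|M^o(\hat y-\bar y)\|\le1.2x\|\hat y-\bar y\|\lesssim\nu/\eta.$$

With (17) and (b), this gives $\sqrt b\,\|C^o\hat y-cd_ku_k\|_\infty\lesssim\nu/\eta$. For large $K_0$ this error is below $\mu$, and for large $K$ we have $c\beta>2\mu$. Hence $\hat{\mathcal A}_k=\mathcal A_k$.

Write $(C^o\hat y)_{\mathcal A_k}=c(d_ku_k+a)$ and $\hat y_{\mathcal B_k}=c(v_k+a')$. The same estimates give

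$$\sqrt b\,\|a\|+d_k\|a'\|\lesssim\tau\sqrt{s_k+t_k}+\nu/\eta,$$

and $\|a'\|\le1/2$ by (16). Finally, $\hat C_k^\dagger=(d_ku_k+a)(v_k+a')^T/\|v_k+a'\|^2$, and $\|u_k\|\le2/\sqrt b$ by (15). This proves (9). ∎

### S.5 Proof of Corollary 5.3

Condition B3 holds with probability tending to one because $z\to\infty$, and (8) holds for large $n$. Theorem 5.2, applied conditionally on $X$, gives the first assertion. Also $\hat v_k\to v_k$ in probability by (13).

Let $C^{\rm ls}$ be the least squares estimator on $\mathcal A\times\mathcal B$. On the event of Theorem 5.2, the space $\mathcal V$ is spanned by the eigenvectors of $(C^{\rm ls})^T\hat\Gamma C^{\rm ls}$ whose eigenvalues converge to $d_k^2$. Indeed, the layers tied with $k$ lie in $\mathcal I_3$, and all others lie outside $\mathcal I_5$. Since $C^o\hat y=C^{\rm ls}\hat y$, we can write

$$\hat C_k^\dagger=\Psi_k\{C^{\rm ls},\hat\Gamma,(\hat v_k)_{\mathcal B}\}$$

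for a fixed function $\Psi_k$ of finitely many variables.

This function is smooth near $(C^*,\Gamma,v_k)$. The projector for an isolated group of eigenvalues is smooth, and the least squares problem (6) with $T=\mathcal B_k$ is nondegenerate by (19). Moreover, $\Psi_k(C^*,\Gamma,v)=C_k^*$ for every $v$ near $v_k$, because the minimizer is then $v_k/(v^Tv_k)$.

By the mean value theorem, $\hat C_k^\dagger-C_k^*$ equals a fixed linear function of $(C^{\rm ls}-C^*,\hat\Gamma-\Gamma)$ plus $o_p(n^{-1/2})$. Given $X$, the vectorization of $\sqrt n(C^{\rm ls}-C^*)$ is centered normal with covariance $\Sigma_{\mathcal{BB}}\otimes\hat\Gamma^{-1}$. The pair, scaled by $\sqrt n$, is thus jointly asymptotically normal, and the result follows. ∎

### S.6 Proof of Theorem 5.4

Take $D=d\operatorname{diag}\{1,1,1-\eta,(1-\eta)^2\}$, so that only layers 1 and 2 are rivals. Below we choose $V$ and $V'$ with four orthonormal columns and the same column space. Let $U$ be a $4\times4$ orthogonal matrix with entries $\pm1/2$, and let $U'=UV^TV'$. Pad all matrices with zero rows as needed.

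Put $C=UDV^T$ and $C'=U'DV'^T$. Then

$$C-C'=UV^T\{V(D-dI)V^T-V'(D-dI)V'^T\}.$$

Writing $V_{34}$ for the last two columns of $V$, we obtain

$$\|C-C'\|_F\le4\eta d\,\|V_{34}-V'_{34}\|_F. \tag{23}$$

If this is at most $\tau$, the Kullback–Leibler divergence between the models is at most $1/2$. By Pinsker's inequality, every test then errs with probability at least $1/4$ under one of them. Also $\|C_1-C'_l\|_F\ge d\sin(v_1,v'_l)$ for each $l$. Hence every estimator has error at least $(d/2)\min_l\sin(v_1,v'_l)$, with probability at least $1/4$, under one of the models.

Let $a=\sqrt{1/2+\gamma}$ and $\bar a=\sqrt{1/2-\gamma}$. Let $I$ be the $2\times2$ identity and $Q$ the rotation by $\pi/4$.

*(i)* Take

$$V=\begin{pmatrix}aI&-\bar aI\\ \bar aQ&aQ\end{pmatrix},\qquad V'=\begin{pmatrix}\bar aQ^T&-aI\\ aI&\bar aQ\end{pmatrix}.$$

Both matrices are orthogonal, and in both the first two layers have private mass $a^2$. We have $\|V_{34}-V'_{34}\|_F=2(a-\bar a)\le4\gamma$. So (23) is at most $16\eta\gamma d\le\tau$, and it vanishes when $\gamma=0$. Finally, $|v_1^Tv'_l|\le\max(\sqrt2a\bar a,2\gamma)\le1/\sqrt2$ for every $l$. The error is thus at least $d/(2\sqrt2)\ge d/3$.

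*(ii)* Let $R$ be the rotation by $\theta=\tau/(80\eta\sqrt\gamma\,d)$, and note that $\theta<\sqrt\gamma/5\le0.1$. Take

$$V=\begin{pmatrix}\bar aI&-\sqrt\gamma\,Q\\ \bar aR&-\sqrt\gamma\,RQ\\ \sqrt{2\gamma}\,I&\sqrt2\,\bar aQ\end{pmatrix},\qquad V'=\operatorname{diag}(R^T,R^T,I)\,V.$$

Both have orthonormal columns spanning $\{(y,Ry,y'):y,y'\in\mathbb R^2\}$. In both, the first two layers have private mass $\bar a^2+2\gamma=1/2+\gamma$. Since $\|V_{34}-V'_{34}\|_F\le2\sqrt\gamma\,\theta$, (23) is at most $\tau/10$.

We have $\|V-V'\|\le\theta$ and $\|v_1-v_1'\|=2\sqrt2\,\bar a\sin(\theta/2)\ge0.7\theta$. Hence $\min_l\sin(v_1,v'_l)\ge\theta/2$, and the error is at least $d\theta/4$.

The support $\{1,3,4,5\}$ of $v_1$ is not the support of any column of $V'$. A correct selector would therefore distinguish the two models. Every nonzero entry of $V$ and $V'$ has magnitude at least $0.49\theta$, and every entry of the $4\times4$ matrices $U$ and $U'$ has magnitude at least $0.4$. Thus $\beta\ge d\theta/9$ in both models, and the theorem holds with $c=1/720$. ∎
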